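\documentclass[onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Optimal Quantum Speedup of Gaussian Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Bayes (VB) fits a tractable distribution to a posterior by maximizing the evidence lower bound (ELBO). We determine how many likelihood evaluations a classical and a quantum computer need to bring the ELBO within $\epsilon$ of its maximum, for Gaussian variational families and well-conditioned posteriors in $d$ dimensions. For analytic log posteriors, mean-field VB takes $\Theta(d^2/\epsilon)$ classical evaluations and $d^{1/2\pm o(1)}/\sqrt\epsilon$ quantum evaluations, a quartic speedup in the dimension. Full-covariance VB takes $\Theta(d^3/\epsilon)$ and $d^{3/2\pm o(1)}/\sqrt\epsilon$, and here analyticity is not needed. A hybrid natural gradient algorithm attains the quantum bounds, and we prove matching lower bounds for all classical and all quantum algorithms. At fixed accuracy, the quantum algorithm evaluates the likelihood polynomially fewer times than there are variational parameters.
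\end{abstract}

\maketitle

\section{Introduction}

This paper determines how much a quantum computer can speed up Gaussian Variational Bayes (VB). We treat the statistical model as a black box and count the likelihood evaluations made during the whole optimization, including those spent on reading out the answer.

Lopatnikova and Tran~\cite{LT} proposed to accelerate VB by computing its natural gradient on a quantum computer. They cast the natural gradient as a regression, solve it by quantum matrix inversion, and aim for a cost of order $N$, the number of variational parameters. Their regression uses classical Monte Carlo samples, their convergence theorem assumes that the sampling errors die out, and their comparison is with particular classical solvers. This leaves open whether VB has a quantum speedup over \emph{every} classical method, and how large the speedup can be.

We answer both questions by replacing the Monte Carlo step. Natural gradient VB reduces to a logarithmic number of vector-valued Gaussian integrals (Section~\ref{sec:vb}). Known quantum mean estimators compute these with $\tilde O(N/\sqrt\epsilon)$ evaluations. We save a further factor of almost $\sqrt d$, using an integration method whose cost is not governed by the variance of the integrand (Section~\ref{sec:quantum}). The resulting counts are $N^{1/2+o(1)}/\sqrt\epsilon$ for mean-field VB and $N^{3/4+o(1)}/\sqrt\epsilon$ for full-covariance VB. A family of random polynomial posteriors shows that these exponents are optimal, and that classical computers need $\Omega(N^2/\epsilon)$ and $\Omega(N^{3/2}/\epsilon)$ evaluations (Section~\ref{sec:example}). Theorems~\ref{thm:upper} and~\ref{thm:lower} state these results.

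\section{An Integration-Based Approach to Natural Gradient Estimation}\label{sec:vb}

This section defines the problem, expresses the natural gradient through one integral, and shows how accurately that integral must be computed. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm and the norm of a quantum state.

\subsection{Gaussian Variational Bayes with Natural Gradient}

Let $\theta\in\R^d$ have prior $p(\theta)$ and likelihood $L(\theta)$, and put $V(\theta)=-\log(p(\theta)L(\theta))$. The variational distribution is $q_\lambda=\mathcal N(m,C^2)$, where $\lambda=(m,C)$ and $C$ is a positive definite element of a linear space $\mathcal S$. We consider two families, labeled by a block size $b$:
\begin{itemize}
\item \emph{mean-field} ($b=1$): $\mathcal S$ consists of the diagonal matrices, and $N=2d$;
\item \emph{full-covariance} ($b=d$): $\mathcal S$ consists of the symmetric matrices, and $N=d(d+3)/2$.
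\end{itemize}
With $z\sim\mathcal N(0,I)$, the ELBO is, up to a constant,
\begin{equation}
\mathcal L(\lambda)=-\E\,V(m+Cz)+\log\det C .
\end{equation}
We call $\lambda$ \emph{$\epsilon$-optimal} if $\mathcal L(\lambda)\ge\max\mathcal L-\epsilon$. Equivalently, the Kullback--Leibler divergence from $q_\lambda$ to the posterior is within $\epsilon$ of the best in the family. The natural gradient~\cite{Amari} is $I_F^{-1}\nabla\mathcal L$, where the Fisher matrix $I_F(\lambda)$ has the quadratic form
\begin{equation}\label{eq:fisher}
(u,U)\mapsto |C^{-1}u|^2+\tfrac12|C^{-1}U+UC^{-1}|^2,\qquad (u,U)\in\R^d\times\mathcal S.
\end{equation}

Fix constants $\kappa>1$, $\rho>0$ and $a\ge1$, and let $d^{-a}\le\epsilon\le1$. All statements concern sufficiently large $d$, and implied constants depend only on $\kappa,\rho,a$. We use the following conditions.
\begin{itemize}
\item[(A1)] $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$ on $\R^d$, and $|\nabla V(0)|\le\kappa\sqrt d$.
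\item[(A2)] $\nabla^2V$ is Lipschitz in operator norm, with constant at most $d^a$.
\item[(A3)] $V$ extends holomorphically to the tube $\{\theta\in\mathbb C^d:|\operatorname{Im}\theta|<\rho\sqrt d\}$, and $\|\nabla^2V\|\le\kappa$ there.
\end{itemize}
Condition (A1) is the usual curvature assumption of Gaussian VB theory~\cite{Diao,Kim,LaiChen,Park}, together with a rough initial guess of the mode. Condition (A2) is mild and holds, for example, for logistic regression with polynomially many, polynomially bounded observations.

Condition (A3) implies (A2), and only our mean-field algorithm needs it. It is an analytic version of the scaling used in asymptotic statistics~\cite{KR}. It holds if $V(\theta)=n\,v(\theta/\sqrt n)$, where the sample size is $n\ge d$ and $\|\nabla^2v\|\le\kappa$ on a complex tube of width $\rho$. Such a posterior can be far from Gaussian, since the non-quadratic part of $V$ can have variance of order $d$ under $q_\lambda$.

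A classical query returns the exact value $V(\theta)$ at a chosen point. A quantum query applies
\begin{equation}\label{eq:oracle}
\ket{\theta,w}\mapsto\ket{\theta,\;w+\lfloor V(\theta)/\Delta\rfloor\bmod M},
\end{equation}
or its inverse, possibly under the control of a qubit. The algorithm chooses the finite set of points $\theta$, the resolution $\Delta$ and the modulus $M$. Our quantum algorithms need $O(\log d)$ bits per number, while our lower bounds allow any precision. We count only queries.

\subsection{Estimating Natural Gradient by Integration}

Evaluate all derivatives of $V$ at $m+Cz$, and define $Y(z)\in\R^N$ by
\begin{equation}\label{eq:Y}
Y(z)=\begin{cases}
\big(\nabla V,\;(z_i\,\partial_iV)_{i\le d}\big),&\text{mean-field},\\[2pt]
\big(\nabla V,\;(\partial_i\partial_jV)_{i\le j}\big),&\text{full-covariance}.
\end{cases}
\end{equation}
Let $\Pi_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$. Differentiation and Gaussian integration by parts give
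\[
\nabla\mathcal L=\big(-\E\nabla V,\;C^{-1}-\Pi_{\mathcal S}\E[\nabla V\,z^\top]\big),\qquad \E[\nabla V\,z^\top]=\E[\nabla^2V]\,C .
\]
Hence, when $\|C\|=O(1)$, an estimate of $\E Y$ with error $\delta$ in each coordinate yields $\nabla\mathcal L$ with Euclidean error $O(\delta\sqrt N)$. Applying $I_F^{-1}$ takes no queries. We keep the iterates in the convex set
\[
\mathcal M=\{(m,C):|m|\le2\kappa^3\sqrt d,\ C\in\mathcal S,\ \kappa^{-1/2}I\preceq C\preceq\kappa^{1/2}I\}.
\]

\begin{algo}[VB with Projected Natural Gradient]\label{alg:vb}
Set $\lambda_0=(0,I)$. For $t=0,1,\dots$:
\begin{enumerate}
\item Estimate $\E Y$ at $\lambda_t$, and form the estimate $\widehat g_t$ of $\nabla\mathcal L(\lambda_t)$.
\item Let $\lambda_{t+1}$ be the point of $\mathcal M$ nearest to $\lambda_t+(8\kappa^2)^{-1}I_F(\lambda_t)^{-1}\widehat g_t$, in the norm defined by $I_F(\lambda_t)$.
\end{enumerate}
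\end{algo}

\subsection{Convergence of VB with Inexact Natural Gradient}

\begin{theorem}\label{thm:conv}
Assume (A1). Let $\Delta_t=\max\mathcal L-\mathcal L(\lambda_t)$ and $r=1/(64\kappa^4)$. Then $\Delta_0=O(d)$ and
\[
\Delta_{t+1}\le(1-r)\Delta_t+|\widehat g_t-\nabla\mathcal L(\lambda_t)|^2 .
\]
\end{theorem}

Thus $O(\log d)$ iterations give an $\epsilon$-optimal point, provided each coordinate of $\E Y$ is estimated to within a small constant times $\sqrt{\epsilon/N}$. This theorem is a standard consequence of the curvature properties of the ELBO~\cite{Challis,Domke}, and Lai and Chen~\cite{LaiChen} obtain a better dependence on $\kappa$ for related updates. All proofs are in the Appendix.

\section{Optimal Quantum Speedup of Variational Bayes}\label{sec:quantum}

Quantum Monte Carlo estimates a mean to within $\delta$ at a cost of about $\sigma/\delta$, where $\sigma$ is the standard deviation~\cite{BHMT,Montanaro}. The scalar integrands that arise in VB have size of order $d$ and standard deviation of order $\sqrt d$. This section removes that factor $\sqrt d$ and then builds the VB algorithm.

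\subsection{Quantum Gaussian Integration}

Consider $d$ harmonic oscillators, with state space $L^2(\R^d)$ and annihilation operators $a_i$. The position $X_i=a_i+a_i^\dagger$ is multiplication by $z_i$, and the momentum is $P_i=\mathrm i(a_i^\dagger-a_i)$. The particle number $\hat n=\sum_ia_i^\dagger a_i$ satisfies $|X|^2+|P|^2=4\hat n+2d$. The vacuum $\ket0$ is the square root of the standard Gaussian density. Define the rotated position
\[
X_\phi=e^{\mathrm i\phi\hat n}Xe^{-\mathrm i\phi\hat n}=X\cos\phi+P\sin\phi .
\]
We call $e^{\mathrm isf(X_\phi)}$ a \emph{pulse}. It costs one evaluation of $f$ and one uncomputation, since the rotations do not involve $f$.

If $f$ is a polynomial of degree at most $K$, then $f(X)\ket0$ has at most $K$ particles, and its vacuum component is $(\E f)\ket0$. Averaging over the angles $\phi_l=2\pi l/(K+1)$ cancels every other component:
\begin{equation}\label{eq:average}
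\frac1{K+1}\sum_{l=0}^Kf(X_{\phi_l})\ket0=(\E f)\ket0 .
\end{equation}
The integral is therefore an eigenvalue with a known eigenvector. Averaging a Hamiltonian over a group in this way is the idea behind dynamical decoupling~\cite{VKL}.

The difficulty is to simulate this sum, whose terms do not commute and have size of order $d$ on the relevant states. We show that each further level of a nested commutator multiplies its size by a factor independent of $d$ (Lemma~\ref{lem:comm}). A product formula of high order is then accurate with an almost constant time step. We use the formulas of Suzuki~\cite{Suzuki}. For Hermitian $H_0,\dots,H_K$ they are
\[
S_2(s)=\prod_{l=0}^Ke^{\mathrm isH_l/2}\prod_{l=K}^0e^{\mathrm isH_l/2},\qquad
S_{2j}(s)=S_{2j-2}(u_js)^2\,S_{2j-2}((1-4u_j)s)\,S_{2j-2}(u_js)^2,
\]
where $u_j=1/(4-4^{1/(2j-1)})$. For matrices and even $p$, they satisfy $S_p(s)=e^{\mathrm is\sum_lH_l}+O(s^{p+1})$ as $s\to0$.

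\begin{algo}[Quantum Gaussian Integration]\label{alg:int}
The inputs are a function $\tilde f$, a degree $K$, a time $\tau$ and a tolerance $\gamma$.
\begin{enumerate}
\item Set $H_l=\tilde f(X_{\phi_l})/(K+1)$ and $p=2\lceil\sqrt{\log d}\,\rceil$. Choose the number of steps $n_s$ by \eqref{eq:steps} in the Appendix.
\item Apply $U=S_p(\tau/n_s)^{n_s}$ to the vacuum.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:int}
Let $\B=\{z\in\R^d:|z|\le7\sqrt d\}$ and $1\le K\le\sqrt d$. Let $\tau$ and $1/\gamma$ lie between $1$ and a fixed power of $d$. Let $f$ be a real polynomial of degree at most $K$ with $|f|\le d$ on $\B$. Let $\tilde f$ be a real measurable function that vanishes outside $\B$ and satisfies $|\tilde f-f|\le\gamma/(d\tau)$ on $\B$. Then Algorithm~\ref{alg:int} uses $K^3\tau\,e^{O(\sqrt{\log d})}$ pulses, and
\[
\big\|U\ket0-e^{\mathrm i\tau\E f}\ket0\big\|\le\gamma .
\]
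\end{theorem}

For $K=O(\log d)$, phase estimation then gives $\E f$ to within $\delta$ at a cost of $d^{o(1)}/\delta$, even when the variance of $f$ is of order $d$. Analytic integrands reduce to this case (Lemma~\ref{lem:approx}).

The oscillators do not change the query model. In our applications $\tilde f$ depends only on a rounding of $z$, so the oracle acts on a finite register. There are finitely many oracles of the form \eqref{eq:oracle} on that register. The states that arise under all of them span a finite-dimensional space, to which the computation can be restricted.

\subsection{Hybrid Quantum-Classical VB with Fourier Readout}

We read out all coordinates of $\E Y$ together by the method of Jordan~\cite{Jordan}. Let $\mathcal G$ be the set of $n_g$ points with spacing $1/n_g$ placed symmetrically in $[-\frac12,\frac12]$, where $n_g$ is a sufficiently large polynomial in $d$.

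\begin{algo}[VB with Quantum Natural Gradient]\label{alg:qvb}
Let $\tau$ be a large constant times $\sqrt{N/\epsilon}$. Run $O(\log d)$ iterations of Algorithm~\ref{alg:vb} on a classical computer, and estimate $\E Y$ as follows.
\begin{enumerate}
\item Prepare the uniform superposition of $\ket x$ over $x\in\mathcal G^N$.
\item Apply the phase $e^{\mathrm i\tau\,x\cdot\E Y}$, using Algorithm~\ref{alg:int} as described below.
\item Apply the inverse Fourier transform to each coordinate of $x$ and measure.
\item Repeat $O(\log d)$ times and take coordinatewise medians.
\end{enumerate}
\end{algo}

For the mean-field family, Step 2 integrates $z\mapsto x\cdot Y(z)$ directly with Algorithm~\ref{alg:int}. This function is a directional derivative of $V$, so a single finite difference evaluates it.

For the full-covariance family, Step 2 averages over $z$ as in the multivariate mean estimator of Cornelissen, Hamoudi and Jerbi~\cite{CHJ}. That estimator needs $x\cdot Y(z)$, which involves every entry of the Hessian. Algorithm~\ref{alg:int} with $K=2$ supplies this quantity as a phase with $d^{o(1)}$ queries, without computing the entries.

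\subsection{Complexity of Classical and Quantum VB}

\begin{theorem}\label{thm:upper}
Assume (A1) and (A2), and for the mean-field family also (A3). With probability at least $2/3$, Algorithm~\ref{alg:qvb} returns an $\epsilon$-optimal parameter using
\[
b\sqrt{d/\epsilon}\;e^{O(\sqrt{\log d})}
\]
quantum queries. Algorithm~\ref{alg:vb} with Monte Carlo estimates does so using $O(bd^2/\epsilon)$ classical queries.
\end{theorem}

\begin{theorem}\label{thm:lower}
Consider either variational family. Suppose an algorithm makes at most $Q$ queries and, for every $V$ satisfying (A1)--(A3), returns an $\epsilon$-optimal parameter with probability at least $2/3$. Then
\[
Q=\Omega\Big(\frac{bd^2}{\epsilon}\Big)\ \text{ if it is classical},\qquad
Q=\Omega\Big(b\sqrt{\frac{d}{\epsilon\log d}}\Big)\ \text{ if it is quantum}.
\]
A classical algorithm whose queries also return $\nabla V$ needs $Q=\Omega(bd/\epsilon)$.
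\end{theorem}

Table~\ref{tab} collects these bounds. The classical lower bound covers all adaptive randomized algorithms, whatever regression, control variate or importance sampling they use. The last statement of Theorem~\ref{thm:lower} shows that an advantage of almost $\sqrt{d/\epsilon}$ remains when the classical computer has automatic differentiation.

\begin{table}[h]
\caption{Likelihood evaluations needed for an $\epsilon$-optimal parameter. The middle column is what results from implementing Algorithm~\ref{alg:vb} with quantum mean estimation~\cite{CHJ} and quantum differentiation~\cite{Jordan}, taking the Hessian one column at a time as in Ref.~\cite{ZhangShao}.}\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
Family & Classical, optimal & Earlier quantum tools & Quantum, optimal\\
\hline
Mean-field & $\Theta(d^2/\epsilon)$ & $\tilde O(d/\sqrt\epsilon)$ & $d^{1/2\pm o(1)}/\sqrt\epsilon$\\
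Full-covariance & $\Theta(d^3/\epsilon)$ & $\tilde O(d^2/\sqrt\epsilon)$ & $d^{3/2\pm o(1)}/\sqrt\epsilon$\\
\hline
\end{tabular}
\end{table}

The classical upper bound is essentially known, since $\tilde O(d/\epsilon)$ sampled gradients and Hessians suffice~\cite{Diao,Kim,LaiChen}. The closest earlier lower bound is that of Park, Jang and Chen~\cite{Park}. They prove that $\kappa^{1-o(1)}$ classical queries are needed at fixed accuracy in dimension $\Theta(\log^2\kappa)$. Theorem~\ref{thm:lower} gives the dependence on $d$ and $\epsilon$ at every fixed $\kappa>1$.

\section{A Hard Example: Random Polynomial Posteriors}\label{sec:example}

This section describes the posteriors behind Theorem~\ref{thm:lower}. Each contains a weak signal that determines the best Gaussian approximation. The signal is hidden under a random polynomial that has variance of order $d$ but almost no effect on that approximation.

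Let $j=1$ for the mean-field family and $j=2$ for the full-covariance family, so that $b=d^{j-1}$. The signal space $\mathcal A$ is $\R^d$ for $j=1$ and the space of traceless symmetric matrices for $j=2$. We regard its elements as $d\times b$ matrices. Its dimension is $D\ge bd/2$. Put $k=\lceil a\rceil+4$ and
\[
u=\theta/\sqrt d,\qquad \Phi(u)=u^{\otimes j}\otimes u^{\otimes k}(u^{\otimes k})^\top\ \in\ \mathcal E:=\R^{d\times b}\otimes\R^{d^k\times d^k}.
\]
The negative log posterior is $V(\theta)=|\theta|^2/2+W(\theta)$, where
\begin{equation}\label{eq:hard}
W(\theta)=\eta\sqrt d\;e^{-u\cdot u}\,\ip{G+\sqrt b\,A\otimes I}{\Phi(u)} .
\end{equation}
Here $\eta>0$ is a small constant and $G$ is standard Gaussian in $\mathcal E$. The signal $A\in\mathcal A$ is an independent centered Gaussian with covariance $(\sigma^2/D)I$, where $\sigma=400\sqrt\epsilon/\eta$.

An $\epsilon$-optimal parameter reveals $A$ to within $\sigma/10$ (Lemma~\ref{lem:reduce}). Classical queries cannot achieve this quickly, because $Q$ of them carry Fisher information about $A$ of trace at most $bQ$, wherever they are placed (Lemma~\ref{lem:trace}). That inequality is a vector-valued version of the one Vyb\'iral used for quadrature lower bounds~\cite{Vybiral}.

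The quantum argument starts from the fact that each query adds one multiple of some $\Phi(u)$ to the Fourier frequencies of the state. Analogous facts underlie the analysis of quantum polynomial interpolation~\cite{CvDHS} and Childs's lower bounds for real matrix problems~\cite{Childs}. We show that the noise $G$ suppresses interference between frequencies that are far apart. The state is then effectively band-limited in $A$, and an uncertainty principle of Donoho--Stark type~\cite{DS} limits the accuracy of any estimate.

\section{Conclusion}

We have determined the query complexity of well-conditioned Gaussian VB, up to constants for classical computers and up to a factor $d^{o(1)}$ for quantum computers. The best possible speedup in the dimension is quartic for the mean-field family and quadratic for the full-covariance family. Natural gradient attains the optimum in all four cases.

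The results also bear on quantum Monte Carlo. Variance-based estimators~\cite{Montanaro,CHJ} are essentially optimal for arbitrary random variables, and Theorem~\ref{thm:int} shows that smooth high-dimensional integrands allow more. Andersen and Shan~\cite{AS} have used Gaussian boson sampling to outperform the plain Monte Carlo estimator on certain Gaussian integrals. The separation proved here holds against every classical query algorithm.

The results have three limitations. First, we count likelihood evaluations and do not analyze gates, and writing down the answer still takes time $\Omega(N)$. Second, we have not optimized the dependence on $\kappa$ and $\rho$. Third, the quartic speedup uses (A3), which excludes, for instance, logistic regression with isotropic covariates and a sample size proportional to $d$. Under (A1) and (A2) alone, the quantum complexity of mean-field VB lies between $\sqrt{d/\epsilon}$ and $d/\sqrt\epsilon$, up to logarithms, and its exact order remains open.

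\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $J=-\mathcal L$ and $\beta=2\kappa$. The second derivative of $J$ in the direction $(u,U)$ is
\begin{equation}\label{eq:hess}
\E\big[(u+Uz)^\top\nabla^2V\,(u+Uz)\big]+\operatorname{tr}(C^{-1}UC^{-1}U),
\end{equation}
and $\E|u+Uz|^2=|u|^2+|U|^2$. Hence $J$ is strongly convex. On $\mathcal M$, the eigenvalues of $\nabla^2J$ lie in $[1/\beta,\beta]$, and by \eqref{eq:fisher} so do those of $I_F$.

We next check that the minimizer $\lambda^*=(m^*,C^*)$ lies in $\mathcal M$. Stationarity in $C$ gives $(C^*)^{-2}=\Pi_{\mathcal S}\E\nabla^2V$; in the full case this uses the injectivity of $H\mapsto HC^*+C^*H$. So $C^*$ obeys the required bounds. Stationarity in $m$ gives $\E\nabla V(m^*+C^*z)=0$. Hence $|\nabla V(m^*)|\le\kappa^{3/2}\sqrt d$ and $|m^*|\le\kappa|\nabla V(m^*)-\nabla V(0)|\le2\kappa^3\sqrt d$. It follows that $\Delta_0\le\beta|\lambda_0-\lambda^*|^2/2=O(d)$.

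Let $e=\widehat g_t-\nabla\mathcal L(\lambda_t)$. The step $v=\lambda_{t+1}-\lambda_t$ minimizes $R(v)=-\ip{\widehat g_t}v+\beta^2\ip v{I_Fv}$ over $\mathcal M-\lambda_t$. By smoothness and Young's inequality,
\[
\Delta_{t+1}-\Delta_t\le-\ip{\widehat g_t}v+\beta|v|^2+\frac{|e|^2}{2\beta}\le R(v)+\frac{|e|^2}{2\beta}.
\]
Compare $v$ with $rw$, where $w=\lambda^*-\lambda_t$ and $r=1/(4\beta^4)$. Strong convexity gives
\[
R(v)\le R(rw)\le-r\Delta_t-\frac{r|w|^2}{2\beta}+r|e||w|+\beta^3r^2|w|^2\le-r\Delta_t+r\beta|e|^2 .
\]
The theorem follows because $r\beta+1/(2\beta)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Set
\begin{equation}\label{eq:steps}
\ell=\Big\lfloor\frac d{(p+2)K}\Big\rfloor,\quad s_0=\frac\ell{8ed},\quad\Lambda=\frac{2pK}{s_0},\quad\Upsilon=5^{p/2},\quad
n_s=\big\lceil(\tau\Upsilon\Lambda)^{1+1/p}(2d/\gamma)^{1/p}\big\rceil .
\end{equation}
Then $2\le\Lambda=O(p^2K^2)$, and $2^\ell\ge(4d)^{p+1}$ for large $d$. The formula $S_p(s)$ consists of at most $\Upsilon(K+1)$ pulses, with strengths $sc_\nu$ satisfying $\sum_\nu|c_\nu|\le\Upsilon$. This gives the stated number of pulses.

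\emph{Truncation.} Let $\Pi$ project onto the finite-dimensional space of states with at most $d$ particles, and let $\psi$ be a unit vector in its range. Each coordinate of $X_\phi$ adds at most one particle, and $|X_\phi|^2\le4\hat n+2d$. Therefore, for $k\le d$,
\[
\big\||X_\phi|^k\psi\big\|^2=\sum_{i_1,\dots,i_k}\|X_{\phi,i_1}\cdots X_{\phi,i_k}\psi\|^2\le(10d)^k .
\]
Chebyshev's growth bound, applied on lines through the origin, gives $|f(z)|\le d\,(2|z|/(7\sqrt d))^K$ outside $\B$. The base of this power is at least $2$, so also $|f(z)|\le d\,2^{-\ell}(2|z|/(7\sqrt d))^{K+\ell}$ there. Since $2\sqrt{10}<7$, we obtain
\begin{equation}\label{eq:tail}
\|(f\mathbf 1_{\B^c})(X_\phi)\psi\|\le d\,2^{-\ell}.
\end{equation}
In particular, the Hermitian operators $T_\phi=\Pi f(X_\phi)\Pi$ have norm at most $2d$. Each adds at most $K$ particles.

Let $\mathcal H_j$ be the space of states with at most $j\ell K$ particles. Call a product $\mathsf W=\prod_\nu e^{\mathrm is_\nu T_{\phi_\nu}}$ \emph{short} if $\sum_\nu|s_\nu|\le s_0$. In its power series, the terms of order at most $\ell$ map $\mathcal H_j$ into $\mathcal H_{j+1}$. The other terms have total norm at most $\sum_{k>\ell}(2ds_0)^k/k!\le2^{-\ell}$. Hence
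\begin{equation}\label{eq:leak}
\operatorname{dist}(\mathsf W\psi,\mathcal H_{j+1})\le2^{-\ell}\qquad\text{for short $\mathsf W$ and unit }\psi\in\mathcal H_j .
\end{equation}

\begin{lemma}\label{lem:comm}
Let $B=[T_p,[\dots,[T_1,T_0]\dots]]$, where each $T_i$ is one of the $T_\phi$, and let $\mathsf W$ be short. Then $\|B\mathsf W\ket0\|\le3d\Lambda^p$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
For $0\le j\le p$, let $M_j$ be the supremum of $\|B\psi\|$ over nested commutators $B$ of $j+1$ operators $T_\phi$ and unit vectors $\psi\in\mathcal H_{p+1-j}$. Then $M_0\le2d$.

Fix $1\le j\le p$, a nested commutator $B$ of $j$ operators, an operator $T=T_\phi$, and a unit vector $\psi\in\mathcal H_{p+1-j}$. We have $\|B\|\le(4d)^j$. For $|s|\le s_0$ consider
\[
F(s)=e^{-\mathrm isT}Be^{\mathrm isT}\psi=\sum_{k\ge0}\frac{(-\mathrm is)^k}{k!}\operatorname{ad}_T^k(B)\psi,\qquad\operatorname{ad}_T(B)=[T,B].
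\]
By \eqref{eq:leak}, $\|F(s)\|\le M_{j-1}+2^{-\ell}(4d)^j$. The terms with $k>\ell$ have total norm at most $2^{-\ell}(4d)^j$, because $(4ds_0)^k/k!\le2^{-k}$ for those $k$. Thus the sum $F_0$ of the terms with $k\le\ell$ has norm at most $M_{j-1}+1$ on $[-s_0,s_0]$.

We claim that $F_0$ has degree at most $jK$. Each of its terms applies at most $j+\ell$ operators to $\psi$. The particle number therefore never exceeds $(p+1-j)\ell K+(j+\ell)K\le d$, so all the projections $\Pi$ may be deleted. After this deletion, $B$ is a polynomial of degree at most $jK$ in positions and momenta. In the representation where $X_\phi$ acts by multiplication, $B$ is a differential operator of order at most $jK$, and $T$ is a multiplication operator. Each commutator with $T$ lowers the order, so the terms with $k>jK$ vanish.

Bernstein's inequality states that a polynomial of degree $n$ bounded by $M$ on $[-s_0,s_0]$ has derivative at most $nM/s_0$ at the origin. It extends to vector-valued polynomials by taking inner products. Since $\|F_0'(0)\|=\|[T,B]\psi\|$, we get
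\[
M_j\le(jK/s_0)(M_{j-1}+1),\qquad\text{and hence}\qquad M_j+1\le\Lambda(M_{j-1}+1).
\]
Finally, for $B$ as in the lemma, \eqref{eq:leak} gives $\|B\mathsf W\ket0\|\le M_p+2^{-\ell}(4d)^{p+1}\le M_p+1\le3d\Lambda^p$.
\end{proof}

\emph{Error of the product formula.} Let $S(s)$ be the formula $S_p(s)$ built from the matrices $T_{\phi_l}/(K+1)$, and let $\bar T$ be their sum. By \eqref{eq:average}, $\bar T\ket0=(\E f)\ket0$. Write the $\nu$th factor applied as $e^{\mathrm isc_\nu T_\nu}$, and let $\mathsf W_\nu(s)$ be the product of the factors applied before it. Then
\[
S'(s)=\mathrm iS(s)H(s),\qquad H(s)=\sum_\nu c_\nu\,\mathsf W_\nu(s)^\dagger T_\nu\mathsf W_\nu(s).
\]
Let $0\le s\le s_0/\Upsilon$. Following Childs \emph{et al.}~\cite{CSTWZ}, we apply Taylor's formula with integral remainder to the conjugations one at a time, innermost first. We stop expanding a term once it contains $p$ commutators. This writes $H(s)$ as a polynomial in $s$ of degree less than $p$, plus a weighted integral of operators $\mathsf W^\dagger B\mathsf W$ with $B$ and $\mathsf W$ as in Lemma~\ref{lem:comm}. By the multinomial theorem, the total absolute weight is at most $\Upsilon(s\Upsilon)^p/p!$.

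Suzuki's order condition implies $H(s)=\bar T+O(s^p)$, so the polynomial part equals $\bar T$. Integrating the derivative of $e^{-\mathrm is\E f}S(s)\ket0$ now gives
\[
\|S(s)\ket0-e^{\mathrm is\E f}\ket0\|\le\int_0^s\|(H(t)-\bar T)\ket0\|\,dt\le\frac{(s\Upsilon)^{p+1}}{(p+1)!}\,3d\Lambda^p\le d(s\Upsilon\Lambda)^{p+1}.
\]
This applies to $s=\tau/n_s$, since then $s\Upsilon\le1/\Lambda\le s_0$.

\emph{Replacing $T_\phi$ by $\tilde f(X_\phi)$.} On $\mathcal H_1$ we have $T_\phi=f(X_\phi)$, and on the whole space $\|\tilde f(X_\phi)-T_\phi\|\le4d$. By \eqref{eq:tail} and \eqref{eq:leak}, every short $\mathsf W$ satisfies
\[
\|(\tilde f(X_\phi)-T_\phi)\mathsf W\ket0\|\le\zeta:=\gamma/(d\tau)+5d\,2^{-\ell}.
\]
Replace the factors of $S(s)$ by the actual pulses, starting with the last one applied. The identity $e^{\mathrm icF}-e^{\mathrm icT}=\mathrm i\int_0^ce^{\mathrm i(c-t)F}(F-T)e^{\mathrm itT}dt$ shows that $S(s)\ket0$ changes by at most $s\Upsilon\zeta$.

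Each of the $n_s$ steps is unitary and approximately multiplies the vacuum by $e^{\mathrm is\E f}$, so their errors add. The total is at most $d(\tau\Upsilon\Lambda)^{p+1}/n_s^p+\tau\Upsilon\zeta$. The first term is at most $\gamma/2$ by \eqref{eq:steps}, and the second is $o(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin with polynomial approximation at a rate independent of $d$.

\begin{lemma}\label{lem:approx}
Let $f$ be real on $\B$, and holomorphic with $|f|\le B$ on a neighborhood of the complex points within distance $\rho'\sqrt d$ of $\B$. For every $K$ there is a real polynomial of degree at most $K$ within $c_1Be^{-c_2K}$ of $f$ on $\B$. The constants $c_1,c_2>0$ depend only on $\rho'$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $\mathcal D=\{t\in\mathbb C:\operatorname{dist}(t,[-1,1])<\rho'/7\}$. The set $\{0\}\cup\{1/t:t\notin\mathcal D\}$ is compact and star-shaped, and it does not contain $1$. By the Bernstein--Walsh theorem~\cite{Ransford}, a function holomorphic near a compact set with connected complement is approximated there by polynomials at a geometric rate. So some polynomial $\sum_{k\le K}\alpha_kw^k$ is within $O(e^{-c_2K})$ of $1/(1-w)$ on this set. Let $f_k$ be the homogeneous Taylor term of $f$ of degree $k$ at the origin. For $z\in\B$, Cauchy's formula gives
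\[
f(z)-\sum_{k\le K}\alpha_kf_k(z)=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D}f(tz)\Big(\frac1{1-1/t}-\sum_{k\le K}\alpha_kt^{-k}\Big)\frac{dt}t .
\]
Bounding the integrand and taking real parts proves the lemma.
\end{proof}

\emph{Readout.} If Step 2 of Algorithm~\ref{alg:qvb} is exact, it produces a product of $N$ phase estimation states. The coordinates of $\E Y$ are polynomially bounded on $\mathcal M$, so we can choose $n_g\ge\tau\max_i|\E Y_i|$. Step 3 then estimates any given coordinate to within $2\pi/\tau$ with probability at least $8/\pi^2$~\cite{BHMT}. If the state has error $o(1)$, this probability still exceeds $0.7$. The medians are therefore accurate in all coordinates and all iterations with probability at least $2/3$, and Theorem~\ref{thm:conv} gives an $\epsilon$-optimal output. It remains to implement Step 2 with error $o(1)$. Below, $\gamma$ is a sufficiently small inverse power of $d$.

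\emph{Mean-field family.} Write $x=(x',x'')$ and let $\circ$ denote the entrywise product. Then
\[
f_x(z):=x\cdot Y(z)=(x'+x''\circ z)\cdot\nabla V(m+Cz).
\]
For complex $z$ within $\rho\sqrt d/(2\sqrt\kappa)$ of $\B$, both vectors have norm $O(\sqrt d)$ by (A1) and (A3). So $|f_x|=O(d)$ there, uniformly in $x$. Lemma~\ref{lem:approx} gives a polynomial of degree $K=O(\log d)$ that approximates $f_x$ on $\B$ to any prescribed inverse-polynomial accuracy. Outside $\B$, this polynomial obeys Chebyshev's bound and $f_x$ is $O(|z|^2)$. Both therefore contribute only $e^{-\Omega(d)}$ to their Gaussian means from outside $\B$, so the two means also agree to inverse-polynomial accuracy.

One finite difference of $V$ computes $f_x$ on $\B$ to inverse-polynomial accuracy, and we use it as $\tilde f$. After rescaling $f_x$ and $\tau$ by a constant, Theorem~\ref{thm:int} applies for every $x$, with the same angles and pulse strengths. Step 2 thus costs $\tau e^{O(\sqrt{\log d})}=\sqrt{d/\epsilon}\,e^{O(\sqrt{\log d})}$ queries.

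\emph{Full-covariance family.} We use two conversions of Gily\'en, Arunachalam and Wiebe~\cite{GAW}. Each acts separately on every value $y$ of a control register, has error at most $\gamma$, and makes $O(\log(1/\gamma))$ controlled calls to the given circuit and its inverse.
\begin{itemize}
\item[(i)] A circuit applying the phase $e^{\mathrm i\pi_y}$, with $\pi_y\in[\frac14,\frac34]$, yields a circuit that sets a flag qubit with probability $\pi_y$.
\item[(ii)] A circuit that sets a flag qubit with probability $\pi_y$ yields a circuit applying the phase $e^{\mathrm i\pi_y}$.
\end{itemize}
By (A1) and (A2), we may replace the law of $z$ by a finitely supported law on $\B$, changing $\E Y$ by at most $\gamma$. On $\B$ we have $|Y(z)|=O(\sqrt d)$. With $H=\nabla^2V(m+Cz)$, write
\[
x\cdot Y(z)=x'\cdot\nabla V(m+Cz)+\operatorname{tr}(S_xH).
\]
For uniform $x$, the symmetric matrix $S_x$ has independent, centered, bounded entries on and above its diagonal. Hence $\|S_x\|=O(\sqrt d)$ except with probability $e^{-\Omega(d)}$~\cite{Vershynin}. The exceptional $x$ contribute $o(1)$ to the error, and we ignore them. Let $t=1/(4\sqrt d\log d)$. By Hoeffding's inequality, $|t\,x\cdot Y(z)|\le\frac14$ except with probability $e^{-\Omega(\log^2d)}$.

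Write $tS_x=B_+^2-B_-^2$ with symmetric matrices $B_\pm$ of norm $o(1)$. The quadratic polynomial
\[
f(w)=(B_+w)^\top H(B_+w)-(B_-w)^\top H(B_-w)
\]
is bounded by $d$ on $\B$ and has Gaussian mean $t\operatorname{tr}(S_xH)$. By (A2), two second differences of $V$ evaluate it to any inverse-polynomial accuracy. Theorem~\ref{thm:int} with time $1$, together with one first difference for the gradient term, therefore applies the phase $\exp(\mathrm i(\frac12+t\,x\cdot Y(z)))$. This has error $O(\gamma)$ and costs $e^{O(\sqrt{\log d})}$ queries. We make polynomially many calls to it, so for small $\gamma$ we may treat it as exact.

Prepare the superposition over $z$ and apply (i) with $y=(x,z)$. Given $x$, the flag probability is $\frac12+t\,x\cdot\E Y$, up to an error whose root mean square over $x$ is $O(\gamma)+e^{-\Omega(\log^2d)}$. Now apply (ii) a total of $\tau/t$ times, increasing $\tau$ slightly so that this is an integer. The result is Step 2, up to a global phase and an error $o(1)$. Its cost is $(\tau/t)e^{O(\sqrt{\log d})}=d^{3/2}\epsilon^{-1/2}e^{O(\sqrt{\log d})}$.

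\emph{Classical algorithm.} For both families $\E|Y|^2=O(d)$ on $\mathcal M$. In the mean-field case this uses $\E[z_i^2h^2]\le2\E h^2+4\E(\partial_ih)^2$, which follows from integration by parts. One sample of $Y$ costs $O(N)$ queries, by finite differences with negligible error. Use $\lceil(1-r/2)^{-t}\rceil$ samples in iteration $t$. Theorem~\ref{thm:conv} gives $\E\Delta_t=O(d(1-r/2)^t)$, which falls below $\epsilon/3$ after $O(d/\epsilon)$ samples in total. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We draw $V$ from \eqref{eq:hard} and use the notation of Section~\ref{sec:example}.

\begin{lemma}\label{lem:reduce}
Let $\eta$ be a sufficiently small constant. With probability $1-o(1)$, $V$ satisfies (A1)--(A3), and a fixed map takes every $\epsilon$-optimal parameter to an estimate $\widehat A$ with $|\widehat A-A|\le\sigma/10$.
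\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Write $W=\eta d\,e^{-u\cdot u}h(u)$. The polynomial $h$ is the diagonal of the multilinear form $G/\sqrt d+\sqrt{b/d}\,A\otimes I$, whose order $2k+j$ is fixed. Standard net arguments~\cite{Vershynin} give the following with probability $1-o(1)$. On unit vectors the first form is $O(1)$, the second is at most $\sqrt{b/d}\,\|A\|=O(\sigma/\sqrt d)=o(1)$, and $|A|\le2\sigma$.

On the tube, $|e^{-u\cdot u}|\le e^{\rho^2-|\operatorname{Re}u|^2}$. Hence $\nabla^2_\theta W=\eta\nabla_u^2(e^{-u\cdot u}h)$ has norm $O(\eta)$ there. Choose $\eta$ so that this norm is at most $\nu=\min\{1-1/\kappa,10^{-3}\}$. Since $\nabla V(0)=0$, conditions (A1)--(A3) hold.

Write $-\mathcal L=J_0+J_1$, where
\[
J_0(\lambda)=\tfrac12|m|^2+\tfrac12|C|^2-\log\det C,\qquad J_1(\lambda)=\E W(m+Cz).
\]
Let $g=\nabla J_1(\lambda_0)$, with $\lambda_0=(0,I)$. The function $W$ is odd for $j=1$ and even for $j=2$. So $g$ has only an $m$-component in the first case and only a $C$-component in the second. Integration by parts identifies this component as $\E[H_j(\theta)W(\theta)]$, where $\theta\sim\mathcal N(0,I)$, $H_1=\theta$ and $H_2=\theta\theta^\top-I$. By rotation invariance, $g=\eta\beta_jA+g_G$, where $g_G$ is linear in $G$ and
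\[
\beta_1=\E\big[|u|^{2k+2}e^{-|u|^2}\big],\qquad\beta_2=\frac{2d}{d+2}\,\E\big[|u|^{2k+4}e^{-|u|^2}\big].
\]
These tend to $1/e$ and $2/e$, so $\beta_j\ge1/3$. For an independent copy $\theta'$, the Cauchy--Schwarz inequality gives
\[
\E|g_G|^2=\eta^2d\;\E\big[\ip{H_j(\theta)}{H_j(\theta')}\,e^{-|u|^2-|u'|^2}(u\cdot u')^{2k+j}\big]=O(d\cdot d^2\cdot d^{-k})=o(\epsilon).
\]
Thus $|g_G|\le\sqrt\epsilon$ with probability $1-o(1)$.

By \eqref{eq:hess}, $-\mathcal L$ is $\frac12$-strongly convex and $\nabla J_1$ is $\nu$-Lipschitz. Since $\nabla J_0(\lambda_0)=0$, the maximizer satisfies $|\lambda^*-\lambda_0|\le2|g|$. Stationarity then gives
\[
|g+\nabla J_0(\lambda^*)|=|\nabla J_1(\lambda_0)-\nabla J_1(\lambda^*)|\le2\nu|g|.
\]
An $\epsilon$-optimal $\widehat\lambda$ is within $2\sqrt\epsilon$ of $\lambda^*$. This remains true after projecting $\widehat\lambda$ onto the convex set $\{C\succeq I/2\}$, which contains $\lambda^*$. On that set $\nabla J_0$ is $5$-Lipschitz. Let $\widehat A$ be the projection of $-\nabla J_0(\widehat\lambda)/(\eta\beta_j)$ onto $\mathcal A$. Then
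\[
|\widehat A-A|\le\frac{2\nu|g|+10\sqrt\epsilon+|g_G|}{\eta\beta_j}\le4\nu\sigma+\frac{36\sqrt\epsilon}\eta\le\frac\sigma{10}.\qedhere
\]
\end{proof}

It now suffices to show that an algorithm with too few queries achieves $|\widehat A-A|\le\sigma/10$ with probability $o(1)$. We will use the fact that a ball of radius $R$ in $\R^D$ has volume at most $(2\pi eR^2/D)^{D/2}$.

\begin{lemma}\label{lem:trace}
Let $v_1,\dots,v_Q\in\R^{n_1}$ and $w_1,\dots,w_Q\in\R^{n_2}$. Let $\Pi$ project orthogonally onto the span of the tensors $v_i\otimes w_iw_i^\top$. Then $\sum_\alpha|\Pi(e_\alpha\otimes I)|^2\le Q$ for any orthonormal basis $(e_\alpha)$ of $\R^{n_1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Let $P$ project orthogonally onto the span of the vectors $v_i\otimes w_i$, and let $P_{\alpha\beta}$ be its $n_2\times n_2$ blocks. Put $Z_\alpha=\sum_\beta e_\beta\otimes P_{\alpha\beta}$. For each $i$,
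\[
\ip{Z_\alpha}{v_i\otimes w_iw_i^\top}=\ip{e_\alpha\otimes w_i}{P(v_i\otimes w_i)}=\ip{e_\alpha}{v_i}|w_i|^2=\ip{e_\alpha\otimes I}{v_i\otimes w_iw_i^\top}.
\]
Hence $\Pi(e_\alpha\otimes I)=\Pi Z_\alpha$. The sum is therefore at most $\sum_\alpha|Z_\alpha|^2=|P|^2=\operatorname{rank}P\le Q$.
\end{proof}

\emph{Classical algorithms.} By averaging, we may fix the algorithm's random choices. Its queries reveal exactly $\Pi(G+\sqrt b\,A\otimes I)$, where $\Pi$ projects onto the span of $\Phi(u_1),\dots,\Phi(u_Q)$. Each query point is a function of the earlier answers. By successive Gaussian conditioning, the law of $(G,A)$ given the answers is the same as if these points had been fixed in advance. So $A$ is conditionally Gaussian, and its precision has the quadratic form
\[
U\mapsto(D/\sigma^2)|U|^2+b\,|\Pi(U\otimes I)|^2,\qquad U\in\mathcal A.
\]
By Lemma~\ref{lem:trace}, the trace of this form is at most $D^2/\sigma^2+bQ$.

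Suppose $bQ\le D^2/\sigma^2$. Then the precision has determinant at most $(2D/\sigma^2)^D$, so the conditional density is at most $(D/(\pi\sigma^2))^{D/2}$. Every ball of radius $\sigma/10$ has conditional probability at most $(2e/100)^{D/2}=o(1)$. A successful algorithm therefore has $Q>D^2/(b\sigma^2)=\Omega(bd^2/\epsilon)$.

The polynomial $h$ has fixed degree, so interpolation along coordinate lines recovers $\nabla V(\theta)$ exactly from $O(d)$ values. This gives the bound for gradient queries.

\emph{Quantum algorithms: the frequencies of the state.} Defer all measurements to the end, and assume $Q\ge1$. Let $Z=G+\sqrt b\,A\otimes I$ and
\[
\Gamma_Q=\Big\{\sum_{i=1}^Qt_i\Phi(u_i):t_i\in\R,\ u_i\in\R^d\Big\}.
\]
For each $\theta\ne0$, the oracle \eqref{eq:oracle} is a periodic, piecewise constant function of $V(\theta)$, and $V(\theta)$ has a density. The Fej\'er means of this function are contractions and converge to it almost surely. At $\theta=0$ the oracle does not depend on $Z$. By dominated convergence, we may therefore replace the final state, with arbitrarily small mean square error, by a finite sum
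\[
\Psi(Z)=\sum_{\mu\in\Gamma_Q}e^{\mathrm i\ip\mu Z}\psi_\mu,\qquad\|\Psi(Z)\|\le1\ \text{ for all }Z .
\]
Define $\bar\mu\in\mathcal A$ by $\ip{\bar\mu}U=\sqrt b\,\ip\mu{U\otimes I}$ for $U\in\mathcal A$. As a matrix with $d^{k+1}$ rows and $bd^k$ columns, $\Phi(u)$ has rank at most one. Duality of the nuclear and operator norms gives
\begin{equation}\label{eq:rank}
|\ip{\bar\mu}U|\le\sqrt{2bQ}\;|\mu|\,\|U\|,\qquad\mu\in\Gamma_{2Q},\ U\in\mathcal A .
\end{equation}

We also need to bound the correlation of $\Gamma_{2Q}$ with a Gaussian vector. Let $D_0=\dim\mathcal E=d^{O(1)}$. The coordinates of $\mu\in\Gamma_{2Q}$ are polynomials of fixed degree in $2Q(d+1)$ real variables. The signs of the polynomials $\mu_i$ and $\mu_i^2-(l/D_0)^2|\mu|^2$, for $1\le i,l\le D_0$, determine $\mu/|\mu|$ to within $D_0^{-1/2}$. By Warren's bound~\cite{Warren,PR}, $s$ polynomials of degree at most $\delta$ in $n$ variables have at most $(8e\delta s)^n$ sign patterns. The unit vectors of $\Gamma_{2Q}$ thus have a $D_0^{-1/2}$-net of size $d^{O(Qd)}$.

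Let $P\sim\mathcal N(0,I/4)$ in $\mathcal E$. With probability $1-o(1)$ we have $|P|\le\sqrt{D_0}$, and a union bound over the net then places $P$ in
\[
\mathcal K=\{P:|\ip P\mu|\le\omega|\mu|\ \text{ for all }\mu\in\Gamma_{2Q}\},\qquad\omega=O\big(\sqrt{Qd\log d}\big).
\]

\emph{Quantum algorithms: limiting the bandwidth.} Let $\chi_1(G)$ and $\chi_2(A)$ be the square roots of the densities of $G$ and $A$, and put
\[
\Xi(G,A)=\chi_1(G)\chi_2(A)\Psi(Z).
\]
Let outcome $o$ have projector $\Pi_o$ and lead to the estimate $\widehat A_o$. Up to $o(1)$, the success probability is
\begin{equation}\label{eq:success}
\sum_o\int dG\int_{|A-\widehat A_o|\le\sigma/10}\|\Pi_o\Xi(G,A)\|^2\,dA .
\end{equation}
Under the unitary Fourier transform, $|\widehat\chi_1|^2$ is the density of $\mathcal N(0,I/4)$, and $|\widehat\chi_2|^2$ is the density of $\mathcal N(0,DI/(4\sigma^2))$. Set $\widehat\chi_1$ to zero outside $\mathcal K$, and set $\widehat\chi_2$ to zero outside the centered ball of radius $D/\sigma$. Because $\|\Psi\|\le1$, this changes $\Xi$ by $o(1)$ in $L^2$ and keeps its norm at most $1$. So \eqref{eq:success} changes by $o(1)$.

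Taking the Fourier transform in $G$ preserves \eqref{eq:success} and turns $\Xi$ into
\[
\widehat\Xi(P,A)=\chi_2(A)\sum_\mu\widehat\chi_1(P-\mu)\,e^{\mathrm i\ip{\bar\mu}A}\psi_\mu .
\]
Fix $P$. If two frequencies $\mu,\mu'$ both contribute, then $P-\mu$ and $P-\mu'$ lie in $\mathcal K$. Pairing each of them with $\mu-\mu'\in\Gamma_{2Q}$ gives $|\mu-\mu'|^2\le2\omega|\mu-\mu'|$, that is, $|\mu-\mu'|\le2\omega$. By \eqref{eq:rank}, the Fourier transform of $A\mapsto\widehat\Xi(P,A)$ is supported in a translate of the convex body
\[
\mathcal T=\big\{\xi\in\mathcal A:\ip\xi U\le2\omega\sqrt{2bQ}\,\|U\|\ \text{ for all }U\in\mathcal A\big\}+\big\{\xi\in\mathcal A:|\xi|\le D/\sigma\big\}.
\]

\emph{Quantum algorithms: the uncertainty bound.} For any function $F$ on $\mathcal A$ with such Fourier support, Fourier inversion and Cauchy--Schwarz give
\[
\sup_A\|F(A)\|^2\le(2\pi)^{-D}\vol(\mathcal T)\int\|F(A)\|^2dA .
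\]
Apply this to $F=\Pi_o\widehat\Xi(P,\cdot)$, sum over $o$, and integrate over $P$. It follows that \eqref{eq:success} is at most $(2\pi)^{-D}\vol(\mathcal T)$ times the volume of a ball of radius $\sigma/10$.

Urysohn's inequality~\cite{Pisier} states that a convex body has volume at most that of the ball whose radius $R$ is the average of its support function over the unit sphere. A uniformly random unit element $U\in\mathcal A$ has $\E\|U\|=O(b^{-1/2})$. This is immediate for $b=1$, and for $b=d$ it follows from the operator norm bound for symmetric Gaussian matrices. For the body $\mathcal T$ we therefore have
\[
R\le D/\sigma+2\omega\sqrt{2bQ}\;\E\|U\|=D/\sigma+O\big(Q\sqrt{d\log d}\big).
\]
The success probability is thus at most $(e\sigma R/(10D))^D+o(1)$. If $R\le2D/\sigma$, this is at most $(e/5)^D+o(1)=o(1)$. A successful algorithm must have $R>2D/\sigma$, which gives
\[
Q=\Omega\Big(\frac D{\sigma\sqrt{d\log d}}\Big)=\Omega\Big(b\sqrt{\frac d{\epsilon\log d}}\Big).\qedhere
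\]
\end{proof}

\end{document}
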